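# STEIN'S PARADOX FOR RANKING: CRITICAL DIMENSION SIX FOR A FROZEN BASE, CONTINUOUS FEATURES AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under squared error, shrinking three or more estimated coefficients can help whatever their true values. We ask when the same guarantee exists for ranking. The score is a frozen base plus $d$ residual features, whose coefficients are unrestricted and observed with Gaussian noise of known covariance. For features with continuous, positive and sufficiently decaying densities, and for expected relevance under any quota or bounded decreasing position weight, we prove that the unshrunk ranking can be uniformly improved if and only if $d\ge6$. The same threshold holds for the AUC of linear scores with Gaussian classes, at every number of positives. In the isotropic Gaussian model with a strong enough base, the positive-part James–Stein rule with $d-5$ in place of $d-2$ improves all quotas at once. For general bounded decisions with affine payoffs, uniform improvement is impossible when $d\le4$, and under a regularity condition it is possible exactly when a capacity defined by the value function is positive. Finally we price negative transfer in the isotropic Gaussian model, as $d\to\infty$ with an information budget $B$ proportional to $d$. Without a frozen base, the least worst-case harm of a rule that profits from a correct source is $(1+B/d)^{-d/2}e^{o(d)}$. With a frozen base at least as strong as one standard error, it is zero.

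## 1 INTRODUCTION

A retrieval model for a rare event is often adapted by freezing it and fitting a few coefficients on top. GSRT (Anonymous, 2027) does this with coefficients that may differ between user groups, and treats the choice between separate and pooled coefficients as a problem of normal means. Its analysis covers the Brier score and the log loss. Its production gain comes from choosing coefficients for ranking, and it leaves the theory for ranking open.

For squared error, the normal-means problem has an answer that needs no knowledge of the heterogeneity. With three or more coefficients, some shrinkage rule beats the separate estimates at every parameter value, and with two none does (Stein, 1956; James & Stein, 1961). This is the strongest form of protection against negative transfer. We ask whether ranking offers it.

There is reason for doubt, because shrinking a whole score does not change its order. A frozen base changes the picture, since shrinking only the fitted part turns the score toward the base. The effect is weak when the fitted part is large. At coefficient norm $\rho$, a unit radial change turns the score by an angle of order $\rho^{-2}$, and so costs $\rho\cdot\rho^{-4}=\rho^{-3}$ in relevance. These three powers of $\rho$ move the critical dimension from three to six.

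All results assume Gaussian estimation noise of known covariance and coefficients ranging over $\mathbb R^d$. We prove the following.

- **A criterion for bounded decisions.** With a bounded action set and affine payoffs, the plug-in decision cannot be uniformly improved when $d\le4$, and four is best possible. If the Hessian of the value function varies at most exponentially, a capacity decides the question in every dimension (Section 3.2).
- **The critical dimension of ranking.** For continuous features satisfying Assumption 3.1, uniform improvement is possible exactly when $d\ge6$. This holds for any grouping, noise covariance and quota, with rows ranked globally or within groups (Section 3.3).
- **The same threshold for AUC.** With Gaussian classes, the maximum-likelihood score is dominated among linear scores exactly when $d\ge6$ (Section 3.4).
- **The price of a source.** In the isotropic Gaussian model with $B$ proportional to $d\to\infty$, we find the exact exponent of unavoidable negative transfer, and show that a frozen base of at least one standard error removes it (Section 4).

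## 2 RELATED WORK

**Admissibility and recurrence.** Brown (1966) extended Stein's phenomenon in dimension three to a wide class of translation-invariant losses. Brown (1971) characterized admissibility under quadratic loss by recurrence of a diffusion. Brown (1979) gave a heuristic for general smooth losses, and Eaton (1992) a sufficient condition through Markov chains. Theorem 3.2(b) is a two-sided criterion of Brown's type for plug-in decisions, whose loss need not be invariant and whose curvature can degenerate in some directions. That the loss can change the critical dimension is known from coordinatewise weighted losses (Berger, 1980; Brown, 1980). We know of no earlier determination of a critical dimension for ranking. Our proofs use Stein's identity (Stein, 1981), Blyth's method (Blyth, 1951) with the Cauchy–Schwarz step of Brown & Hwang (1982), its converse (Stein, 1955), and a truncation in the style of Brewster & Zidek (1974).

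**Shrinkage for decisions.** Ranking by the observed values is optimal among symmetric selection rules (Bahadur & Goodman, 1952), and our statements without a frozen base start from the same kind of symmetry. Davarnia & Cornuéjols (2017) show that shrinkage dominates the plug-in solution of an unconstrained quadratic program, and that the plug-in solution is admissible in the constrained programs they study. Theorem 3.3 shows that a bounded feasible set does not in general remove the effect. Gupta & Kallus (2022) study the benefit of pooling as the number of optimization problems grows.

**Negative transfer.** Wang & Lin (2026) use shrinkage to protect transfer estimates against harm in estimation error. A recent preprint (arXiv:2612.39071) shows that combining sources can improve estimation while hurting retrieval, so such protection does not carry over by itself. The trade-off between gain at a favoured point and worst-case harm goes back to Hodges & Lehmann (1952) and Bickel (1983). Section 4 solves a ranking version at the exponential scale.

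## 3 METHOD AND THEORY

### 3.1 Problem

We observe $X\sim N(\theta,\Sigma)$, with $\theta\in\mathbb R^d$ unknown and $\Sigma$ known and positive definite. An action $a=(a_0,a')$ lies in a compact convex set $K\subset\mathbb R\times\mathbb R^d$ and pays $a_0+\langle a',\theta\rangle$. The value function

$$F(\theta)=\max_{a\in K}\langle a,(1,\theta)\rangle$$

is convex. The *plug-in rule* takes the action $a(X)$ that would be optimal if $\theta$ were $X$. This action is almost surely unique, and $a'(X)=\nabla F(X)$.

A rule is a measurable map $\delta:\mathbb R^d\to K$. Randomized rules are included by averaging. The gain of $\delta$ is

$$\Gamma_\delta(\theta)=\mathbb E_\theta\langle\delta(X)-a(X),(1,\theta)\rangle .$$

The rule *dominates* the plug-in rule if $\Gamma_\delta\ge0$ everywhere and $\Gamma_\delta>0$ somewhere. The plug-in rule is *admissible* if no rule dominates it.

**Ranking.** A row belongs to group $g\in\{1,\dots,G\}$ with probability $w_g>0$. It has a base score $b\in\mathbb R$, residual features $r\in\mathbb R^{d_g}$ with $d_g\ge1$, and relevance

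$$b+\langle\theta_g,r\rangle,\qquad \theta=(\theta_1,\dots,\theta_G),\qquad d=\textstyle\sum_g d_g .$$

The base is frozen in the sense that its coefficient is known. The feature distribution is also known. GSRT's group family is the case $d_g=1$.

A ranking gives each row a position $u\in[0,1]$, with $0$ at the top. Positions are uniformly distributed, either over all rows (*global ranking*) or within each group (*within-group ranking*). Fix a finite nonzero measure $\nu$ on $(0,1)$. The payoff is the expectation of relevance times the position weight $\nu((u,1))$. A point mass at $q$ gives the relevance retrieved inside a quota $q$, and mixtures give all bounded decreasing position weights.

This payoff is affine in $\theta$. We take $K$ to be the closed convex hull of its coefficient vectors over all rankings. The plug-in rule sorts by $b+\langle X_g,r\rangle$.

**Assumption 3.1 (Continuous features).** *In group $g$, the vector $z=(b,r)$ has a continuous density $p_g$ with $0<p_g(z)\le C(1+|z|)^{-d_g-4}$.*

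### 3.2 When a Plug-in Decision Can Be Improved

Call $h:\mathbb R^d\to\mathbb R$ a *cutoff* if it is Lipschitz, has compact support, and is at least $1$ on the unit ball.

**Theorem 3.2 (Bounded decisions).**

*(a) The plug-in rule is admissible for every $K$ if $d\le4$, and for every $d$ if $a_0=0$ on $K$. For $d=5$ there is a $K$ for which it is dominated.*

*(b) Suppose $F$ is $C^2$ and $A=\nabla^2F$ satisfies $A(y)\preceq Ce^{\lambda|x-y|}A(x)$ for some $C,\lambda>0$ and all $x,y$. Then the plug-in rule is admissible if and only if*

$$\inf_{h\ \mathrm{cutoff}}\int\nabla h^\top A\,\nabla h\,dx=0. \tag{1}$$

Equation (1) says that the unit ball has zero capacity when space conducts according to the Hessian of the value function. Squared error corresponds formally to $A=I$, where (1) holds exactly for $d\le2$. The case $a_0=0$ covers any ranking in which every coefficient, including that of the base, is estimated. Such a ranking cannot be uniformly improved in any dimension. The proof is in Appendix B.3.

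### 3.3 The Critical Dimension of Ranking

**Theorem 3.3 (Six coefficients).** *Under Assumption 3.1, for every $\Sigma$ and $\nu$, and for both global and within-group ranking:*

*(a) If $d\le5$, the plug-in ranking is admissible among all ranking rules.*

*(b) If $d\ge6$, there is an estimator $\hat\theta(X)$ such that sorting by $b+\langle\hat\theta_g,r\rangle$ has strictly positive gain at every $\theta$.*

With one coefficient per group, six groups are therefore necessary and sufficient. The improving rule changes only the coefficients, so its score remains an inner product. The construction in Appendix B.4 shows existence, and its gain may be small.

The rule can be made explicit in the *isotropic Gaussian model*. Here $G=1$, the features $b\sim N(0,\beta^2)$ and $r\sim N(0,I_d)$ are independent, and $\Sigma=I_d/n$.

**Proposition 3.4 (James–Stein for ranking).** *In the isotropic Gaussian model with $\beta>0$, sort by $b+\langle\hat\theta,r\rangle$, where*

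$$\hat\theta=\Big(1-\frac{\gamma}{n|X|^2}\Big)_+X,\qquad\gamma>0. \tag{2}$$

*If $\gamma\le\min\{d-5,\ n\beta^2/2\}$, the gain is strictly positive for every $\theta$ and every $\nu$. If $\gamma>2(d-5)$, the gain is negative for all sufficiently large $|\theta|$.*

Once $n\beta^2\ge2(d-5)>0$, the constant $d-5$ improves every quota simultaneously. It also maximizes the leading term of the gain as $|\theta|\to\infty$ (Appendix B.5). The classical constant $d-2$ hurts the ranking at some parameter values whenever $3\le d\le7$.

### 3.4 AUC with Gaussian Classes

The AUC is not affine in $\theta$, so it needs a separate argument. Let the features in $\mathbb R^{1+d}$ be $N(0,I)$ for negatives and $N((\beta,\theta),I)$ for positives, with $\beta>0$ known. The label then follows a logistic model with slopes $(\beta,\theta)$ at any prevalence.

Given $n\ge1$ positives, the mean $X\sim N(\theta,I_d/n)$ of their last $d$ features is sufficient and is the maximum-likelihood estimate. The Gaussian noise is therefore exact here. A linear score with unit coefficient vector $u$ has

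$$\mathrm{AUC}=\Phi\big(\langle u,(\beta,\theta)\rangle/\sqrt2\big),\qquad \text{recall at false-positive rate }q=\Phi\big(\langle u,(\beta,\theta)\rangle-\Phi^{-1}(1-q)\big).$$

**Theorem 3.5 (AUC).** *In this model, for every $\beta>0$ and $n\ge1$, the score $(\beta,X)$ is admissible for expected AUC among randomized rules that output a linear score if and only if $d\le5$. If $d\ge6$ and $n\ge2$, it is also dominated for recall at any fixed false-positive rate.*

The proof is in Appendix B.6. We make no claim about nonlinear scores or averages of per-group AUCs.

## 4 THE PRICE OF NEGATIVE TRANSFER

Suppose a source task proposes a coefficient vector $\mu$. A useful rule should rank almost optimally when $\theta=\mu$ and lose little otherwise. Define its *harm* as $\sup_\theta(-\Gamma_\delta(\theta))_+$, and its *regret* at $\mu$ as $F(\mu)$ minus its expected payoff.

We use the isotropic Gaussian model with $\nu$ fixed and coefficients measured in standard errors, so that $n=1$. We allow $\beta=0$, which means there is no frozen base. The information budget $B=\beta^2+|\mu|^2$ is the squared signal in these units, the counterpart of GSRT's $h^2\mathcal I$.

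**Theorem 4.1 (Exact exponent).** *Let $d\to\infty$ with $B/d\to\bar B\in(0,\infty)$.*

*(a) Let $\beta=0$. Every sequence of rules that removes a fixed positive fraction of the plug-in regret at $\mu$ has harm at least $(1+\bar B)^{-d/2}e^{-o(d)}$. Some sequence removes a fraction tending to one and has harm at most $(1+\bar B)^{-d/2}e^{o(d)}$.*

*(b) Let $\beta\ge1$. Some sequence of randomized rules removes a fraction tending to one of the plug-in regret at $\mu$ and, for all large $d$, has strictly positive gain at every $\theta$.*

*The rules in both parts output linear scores.*

The exponent $\frac d2\log(1+\bar B)$ is the capacity of $d$ uses of a Gaussian channel at the given budget. It is the same whether the rule collects one percent of the available gain or nearly all of it. A frozen base as strong as a single standard error turns this small but unavoidable harm into none (Appendix B.7).

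## 5 CONCLUSION

With Gaussian noise and continuous features, a ranking built on a frozen base can be uniformly improved by shrinkage exactly when it has at least six fitted coefficients. A ranking in which every coefficient is fitted never can, although in the high-dimensional isotropic model the harm from using a source can be exponentially small.

The comparator throughout is the unshrunk fit. The base alone cannot be dominated, since it is the optimal ranking at $\theta=0$. As with Stein's three, the number six reflects arbitrarily large coefficients, and bounded parameter sets or non-Gaussian noise need their own analysis.

## REFERENCES

Anonymous. GSRT: Granularity-selected residual transfer for sparse production targets in two-tower retrieval. Under review, ICLR, 2027.

R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23, 1952.

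J. Berger. Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Annals of Statistics*, 8, 1980.

P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22, 1951.

J. F. Brewster and J. V. Zidek. Improving on equivariant estimators. *Annals of Statistics*, 2, 1974.

L. D. Brown. On the admissibility of invariant estimators of one or more location parameters. *Annals of Mathematical Statistics*, 37, 1966.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 1971.

L. D. Brown. A heuristic method for determining admissibility of estimators, with applications. *Annals of Statistics*, 7, 1979.

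L. D. Brown. Examples of Berger's phenomenon in the estimation of independent normal means. *Annals of Statistics*, 8, 1980.

L. D. Brown and J. T. Hwang. A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, 1982.

D. Davarnia and G. Cornuéjols. From estimation to optimization via shrinkage. *Operations Research Letters*, 45, 2017.

M. L. Eaton. A statistical diptych: Admissible inferences, recurrence of symmetric Markov chains. *Annals of Statistics*, 20, 1992.

V. Gupta and N. Kallus. Data pooling in stochastic optimization. *Management Science*, 68, 2022.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23, 1952.

W. James and C. Stein. Estimation with quadratic loss. In *Fourth Berkeley Symposium*, 1961.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

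C. Stein. A necessary and sufficient condition for admissibility. *Annals of Mathematical Statistics*, 26, 1955.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Third Berkeley Symposium*, 1956.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

R. Wang and X. Lin. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981, 2026.

When combining sources improves estimation but hurts retrieval. arXiv:2612.39071, 2026.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\phi$, $\Phi$ | standard normal density on $\mathbb R^d$, distribution function on $\mathbb R$ |
| $\rho$, $\omega$ | length and direction of $x$ |
| $\bar F(t)$ | mean of $F(t\omega)$ over the unit sphere |
| $D(y,x)$ | $F(y)-F(x)-\langle\nabla F(x),y-x\rangle$ |
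| $\lVert v\rVert_A^2$ | $v^\top Av$ |
| $f(t)$ | $\sqrt{\beta^2+t^2}$, so that $f''=\beta^2/f^3$ and $f'''=-3tf''/f^2$ |
| $c$, $C$ | positive constants that may change from line to line |

## B PROOFS AND DERIVATIONS

A linear change of coordinates reduces to $\Sigma=I$. We make this change, except in Steps 1–3 of B.4 and in B.6. It preserves the hypothesis of Theorem 3.2(b). The proof of that theorem works with any bounded neighbourhood of the origin in place of the unit ball, so it also preserves the conclusion.

### B.1 Three Tools

**Stein's identity.** Let $V$ be the last $d$ coordinates of $\delta-a$. Suppose $V$ is weakly differentiable with $\mathbb E_\theta|\nabla V(X)|<\infty$. Gaussian integration by parts gives

$$\Gamma_\delta(\theta)=-\mathbb E_\theta\Delta(X),\qquad \Delta(x)=\langle a(x)-\delta(x),(1,x)\rangle+\operatorname{div}V(x). \tag{3}$$

If $\delta(x)=a(\hat\theta(x))$, the first term of $\Delta$ is $D(x,\hat\theta(x))$.

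**Blyth's method.** Let $\pi$ be a finite measure with a first moment, and put $m=\pi*\phi$ and $v=\nabla\log m$. The posterior mean is $x+v(x)$. Maximizing the posterior payoff gives

$$\mathcal G(\pi):=\max_\delta\int\Gamma_\delta\,d\pi=\int m(x)\,D(x+v(x),x)\,dx. \tag{4}$$

Every $\Gamma_\delta$ is continuous, so a dominating rule has positive integral against any positive density. The plug-in rule is therefore admissible if $\mathcal G(\pi)$ is arbitrarily small over priors whose densities lie above one fixed positive function.

**Smoothed priors.** Let $k$ be the probability density proportional to $e^{-L|x|}$. For a cutoff $h$, put $\pi=h^2*k$. This density has exponential tails and lies above the convolution of $k$ with the indicator of the unit ball. It satisfies $|\nabla\pi|\le L\pi$, and hence $|v|\le L$. For every positive semidefinite matrix $M$, Cauchy–Schwarz gives

$$\frac{\|\nabla\pi(x)\|_M^2}{\pi(x)}\le4\int k(x-y)\,\|\nabla h(y)\|_M^2\,dy. \tag{5}$$

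The same bound holds for $m$, with $k*\phi$ in place of $k$.

### B.2 Improvement from Curvature on a Cone

**Lemma B.1.** *Let $F$ be $C^2$, and suppose $\nabla^2F(x)\succeq c|x|^{-\kappa}I$ for all large $x$ in a nonempty open cone, where $\kappa\ge0$. If $d>\kappa+2$, some rule $a(\hat\theta(X))$ has strictly positive gain everywhere.*

*Proof.* Choose a smooth nonzero $\psi:S^{d-1}\to[0,1]$ supported inside the cone. Choose a smooth nondecreasing $\chi$ that vanishes on $[0,R]$ and is eventually $1$. Put

$$V(x)=-\varepsilon\,\psi(\omega)\chi(\rho)\,\rho^{-\kappa-1}\omega .$$

For large $R$ and $x$ in the support of $V$, the function $F$ is strongly convex on the unit ball around $x$, with modulus $c_1\rho^{-\kappa}$.

If $\varepsilon<c_1/2$, the convex function $y\mapsto F(y)-\langle\nabla F(x)+V(x),y\rangle$ is larger on the boundary of that ball than at its centre. It therefore has a unique minimizer $\hat\theta(x)$ inside the ball. This minimizer satisfies

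$$\nabla F(\hat\theta)=\nabla F(x)+V,\qquad|\hat\theta-x|\le\rho^\kappa|V|/c_1 .$$

Off the support of $V$, put $\hat\theta=x$. Then

$$D(x,\hat\theta)\le\langle V,\hat\theta-x\rangle\le\frac{\varepsilon^2}{c_1}\psi\chi\rho^{-\kappa-2},\qquad \operatorname{div}V\le-\varepsilon(d-\kappa-2)\psi\chi\rho^{-\kappa-2}.$$

For small $\varepsilon$ we get $\Delta\le0$, with strict inequality on an open set. Apply (3). □

### B.3 Proof of Theorem 3.2 (Bounded Decisions)

**Proof of (a).** The function $\bar F$ is convex, and $t\bar F'(t)-\bar F(t)$ is minus the spherical mean of $a_0(t\omega)$ for almost every $t$. The measure $\bar F''$ on $(0,\infty)$ therefore satisfies

$$\int t\,\bar F''(dt)\le2\max_K|a_0|.$$

For $0<\varepsilon\le1/2$, take the prior density $\exp\{-\varepsilon|\theta|^2/(2(1-\varepsilon))\}$, which is at least $e^{-|\theta|^2/2}$. The posterior mean is $(1-\varepsilon)x$, and $m(x)\le e^{-\varepsilon\rho^2/2}$. For almost every $\rho$, the spherical mean of $D((1-\varepsilon)x,x)$ is

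$$\int_{(1-\varepsilon)\rho}^{\rho}\big(t-(1-\varepsilon)\rho\big)\,\bar F''(dt).$$

A given $t$ contributes only for $\rho\in[t,t+2\varepsilon t]$, and the integrand is then at most $\varepsilon t$. By Fubini,

$$\mathcal G\le C\int\varepsilon^2t^de^{-\varepsilon t^2/2}\;t\,\bar F''(dt).$$

This is zero if $a_0=0$ on $K$. For $d\le4$, the factor $\varepsilon^2t^de^{-\varepsilon t^2/2}$ is uniformly bounded and tends to zero with $\varepsilon$. Dominated convergence and Blyth's method give admissibility.

For $d=5$, take the radial $F$ with $\bar F(0)=\bar F'(0)=0$ and $\bar F''(t)=(1+t^2)^{-5/4}$. Both $\bar F'$ and $t\bar F'-\bar F$ are bounded. The tangent planes of $F$ thus generate a compact $K$ with value function $F$. The Hessian has eigenvalues $\bar F''(\rho)$ and $\bar F'(\rho)/\rho\ge\bar F''(\rho)$, so Lemma B.1 applies with $\kappa=5/2$.

**Proof of (b), sufficiency.** Use the smoothed priors with $L=\lambda+1$. Since $|v|\le L$, we have $D(x+v,x)\le C\|v\|^2_{A(x)}$. By (4) and (5),

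$$\mathcal G(\pi)\le C\iint(k*\phi)(x-y)\,e^{\lambda|x-y|}\,\|\nabla h(y)\|^2_{A(y)}\,dy\,dx\le C\int\|\nabla h\|_A^2 .$$

So (1) implies admissibility.

**Proof of (b), necessity.** Assume that the plug-in rule is admissible.

*Step 1 (nearly Bayes).* Suppose that for some $\varepsilon>0$ every finitely supported $\pi$ has $\mathcal G(\pi)\ge\varepsilon\pi(\{0\})$. The rules form a convex weak-* compact subset of $L^\infty$, and $\delta\mapsto\Gamma_\delta(\theta)$ is affine and weak-* continuous. On any finite set of parameters, the minimax theorem gives a rule with $\Gamma_\delta(\theta)\ge\varepsilon\mathbf 1\{\theta=0\}$. By compactness, one rule satisfies this for all $\theta$, which contradicts admissibility. Hence there are finitely supported $\pi$ with $\pi(\{0\})=1$ and $\mathcal G(\pi)$ arbitrarily small.

*Step 2 (energy).* For such a prior, convexity and the hypothesis on $A$ give

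$$D(x+v,x)\ge(1+|v|)\,D\Big(x+\frac v{1+|v|},x\Big)\ge\frac{c\,\|v\|_{A(x)}^2}{1+|v|}.$$

Put $\tilde m=m*k$, again with $L=\lambda+1$. By Cauchy–Schwarz,

$$\|\nabla\tilde m(x)\|_{A(x)}^2\le\big[k*(m+|\nabla m|)\big](x)\int k(x-y)\,m(y)\frac{\|v(y)\|^2_{A(x)}}{1+|v(y)|}\,dy .$$

Because $\log k$ is Lipschitz, $k*|\nabla\phi|\le Ck\le C'k*\phi$. The first factor is therefore at most $C\tilde m(x)$. Replace $A(x)$ by $Ce^{\lambda|x-y|}A(y)$ in the second factor and integrate over $x$ to obtain

$$\int\|\nabla\tilde m\|_A^2/\tilde m\le C\,\mathcal G(\pi).$$

*Step 3 (cutoff).* On the unit ball, $\tilde m\ge k*\phi\ge c_2^2$ for a fixed $c_2>0$. Also $\tilde m$ vanishes at infinity. So $h=(2\sqrt{\tilde m}/c_2-1)_+$ is a cutoff with energy at most $C\mathcal G(\pi)$, which proves (1). □

### B.4 Proof of Theorem 3.3 (Six Coefficients)

We do not assume the regularity of Theorem 3.2(b). We bound the curvature directly.

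**Step 1 (Hessian).** Sorting by relevance is optimal for every quota, so $F=\int F_q\,\nu(dq)$. By the formula of Rockafellar & Uryasev (2000),

$$F_q(\theta)=\min_\tau\sum_gw_g\Big[q\tau_g+\mathbb E_g\big(b+\langle\theta_g,r\rangle-\tau_g\big)_+\Big].$$

The thresholds $\tau_g$ are constrained to be equal for global ranking and are free for within-group ranking. The minimizers are the upper $q$-quantiles of relevance.

Integrate over $b$ first and differentiate under the integral, as Assumption 3.1 permits. The $g$th expectation is $C^2$ in $(\theta_g,\tau_g)$, and its second derivative in the direction $(u_g,t_g)$ is

$$Q_g(u_g,t_g)=\int(\langle u_g,r\rangle-t_g)^2\,p_g(\tau_g-\langle\theta_g,r\rangle,r)\,dr=\frac1{\sigma_g}\int_{H_g}(\langle u_g,r\rangle-t_g)^2\,p_g .$$

Here $\sigma_g=\sqrt{1+|\theta_g|^2}$, and the last integral is with respect to surface measure on the hyperplane $H_g=\{b+\langle\theta_g,r\rangle=\tau_g\}$. Since $Q_g(0,1)>0$, the implicit function theorem gives

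$$u^\top\nabla^2F_q(\theta)\,u=\min_t\sum_gw_gQ_g(u_g,t_g), \tag{6}$$

with $t$ constrained as $\tau$ is. Taking $t=0$ bounds the Hessian uniformly in $q$ and $\theta$. Hence $F$ is $C^2$ with bounded Hessian.

**Step 2 (radial upper bound).** Take $u=\theta$ and $t=\tau$ in (6). On $H_g$ we have $\langle\theta_g,r\rangle-\tau_g=-b$, and $\int_Hb^2p_g$ is bounded uniformly over hyperplanes $H$. Thus

$$\theta^\top\nabla^2F(\theta)\,\theta\le C\sum_g\sigma_g^{-1}. \tag{7}$$

**Step 3 (lower bound on a cone).** Choose $q_0>0$ with $\nu([q_0,1-q_0])>0$, and let $q$ lie in this interval. Let $|\theta|\ge1$ and $|\theta_g|>|\theta|/(2\sqrt G)$ for all $g$.

Markov's inequality gives $|\tau_g|\le C(1+|\theta|)\le C\sigma_g$. So $H_g$ passes within a bounded distance of the origin, and $p_g\ge c$ on a unit disc of $H_g$. The squared slope of $(b,r)\mapsto\langle u_g,r\rangle$ along $H_g$ is

$$|u_g|^2-\langle u_g,\theta_g\rangle^2/\sigma_g^2\ge|u_g|^2/\sigma_g^2 .$$

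Therefore $Q_g(u_g,t_g)\ge c|u_g|^2\sigma_g^{-3}$ for every $t_g$. By (6), $\nabla^2F(\theta)\succeq c|\theta|^{-3}I$ on this cone.

**Step 4 (proof of (b)).** The bound of Step 3 survives the linear change to $\Sigma=I$. Apply Lemma B.1 with $\kappa=3$.

**Step 5 (proof of (a)).** In the new coordinates, (7) gives

$$\bar F''(\rho)\le C\rho^{-2}\sum_g\mathbb E_\omega\big(1+\rho|l_g(\omega)|\big)^{-1}$$

for some nonzero linear forms $l_g$. We have $\Pr(|l_g(\omega)|\le s)\le Cs$, and the Hessian is bounded. Hence

$$\bar F''(\rho)\le C\,\Omega(|\rho|),\qquad\Omega(\rho)=\frac{\log(2+\rho)}{(1+\rho)^3}.$$

Use a smoothed prior with $L=1$ and radial $h$. Then $v$ is radial and $|v|\le1$, so the spherical mean of $D(x+v,x)$ is at most $C\Omega(\rho)|v|^2$. Combine (4), (5) and the bound $\Omega(|x|)\le C(1+|x-y|)^4\Omega(|y|)$ to get

$$\mathcal G(\pi)\le C\int\Omega(|y|)\,|\nabla h(y)|^2\,dy. \tag{8}$$

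Let $J(\rho)=\int_1^\rho dt/(\Omega(t)t^{d-1})$. Take $h=1$ on the unit ball and $h=(1-J(\rho)/J(R))_+$ outside it. The right side of (8) equals $C/J(R)$. For $d\le5$, $J(R)\to\infty$ as $R\to\infty$, because $\int^\infty dt/(t\log t)$ diverges. Blyth's method finishes the proof. □

### B.5 Proof of Proposition 3.4 (James–Stein for Ranking)

Multiplying $(\beta,\theta,X)$ by $\sqrt n$ reduces to $n=1$. Sorting by a unit vector $u$ applied to the standardized features pays $c_\nu\langle u,(\beta,\theta)\rangle$, with $c_\nu>0$. The sign of the gain is thus the same for all $\nu$, and we may take $F(x)=f(\rho)$.

Write $\hat\theta=s\omega$ with $s=(\rho-\gamma/\rho)_+$. Then $V=-\omega\int_s^\rho f''$ is Lipschitz, and

$$\Delta=\int_s^\rho(\rho-t)f''(t)\,dt+f''(s)s'-f''(\rho)-\frac{d-1}\rho\int_s^\rho f''(t)\,dt .$$

For $\rho^2>\gamma$ we have $s'=(2\rho-s)/\rho$. So $f''(s)s'-f''(\rho)$ equals $-\rho^{-1}$ times the increment of $(2\rho-t)f''(t)$ over $[s,\rho]$. Writing this increment as an integral gives

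$$\rho\Delta=\int_s^\rho f''(t)\Big[\frac{3t(2\rho-t)}{\beta^2+t^2}+\rho(\rho-t)-(d-2)\Big]dt. \tag{9}$$

Suppose $\gamma\le\min\{d-5,\beta^2/2\}$. On $[s,\rho]$ we have $\rho(\rho-t)\le\gamma$, and therefore

$$t(2\rho-t)=t^2+2t(\rho-t)\le t^2+\beta^2 .$$

The bracket in (9) is at most $\rho(\rho-t)-(d-5)$, which is negative for $t>s$. For $\rho^2<\gamma$ we have $s=s'=0$ and $\rho^2<d-1$, so $\Delta\le-f''(\rho)$. Hence $\Delta<0$ almost everywhere, and (3) gives the first claim.

For any $\gamma>0$, the function $\Delta$ is bounded, and (9) gives $\rho^5\Delta\to\beta^2\gamma(\gamma/2-d+5)$ as $\rho\to\infty$. By (3),

$$|\theta|^5\,\Gamma(\theta)\to\beta^2\gamma\,(d-5-\gamma/2),$$

which gives the second claim. □

We record one consequence for later use. If $\beta\ge1$, $d\ge6$ and $\gamma=1/2$, the bracket in (9) is at most $-1/2$. Since $f''$ decreases on $[0,\infty)$,

$$\Delta(x)\le-\tfrac14f(\rho)^{-5}\quad\text{for almost every }x. \tag{10}$$

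### B.6 Proof of Theorem 3.5 (AUC)

Write $x=\rho\omega$ and $t=\langle\omega,\theta\rangle$. The normalized score $(\beta,s\omega)/f(s)$ has inner product $o(s,t)=(\beta^2+st)/f(s)$ with $(\beta,\theta)$. Direct calculation gives

$$\partial_so=f''(s)(t-s),\qquad f(t)^2-o^2=\frac{\beta^2(s-t)^2}{f(s)^2},\qquad f(t)-o=\int_t^sf''(u)(u-t)\,du. \tag{11}$$

Both criteria have the form $T(s,t)=\psi(o(s,t))$ with $\psi(o)=\Phi(\lambda o-z)$ and $\lambda^2<n$. As a function of $s$, $T$ increases strictly up to $t$ and then decreases strictly.

**Domination for $d\ge6$.** Consider the rule that replaces $\rho$ by $s(\rho)$. In polar coordinates, its gain is an integral over $\omega$, with positive weights, of

$$J_s(t)=\int_0^\infty\rho^{d-1}e^{-n(\rho-t)^2/2}\int_{s(\rho)}^\rho\psi'(o(u,t))\,f''(u)(u-t)\,du\,d\rho .$$

It suffices to make $J_s(t)>0$ for every real $t$.

*Step 1 (large $t$).* Take $s_1=(\rho-1/(n\rho))_+$, so that $0\le\rho-s_1\le1$. Divide $J_{s_1}(t)$ by $t^{d-1}f''(t)\psi'(f(t))$. By (11),

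$$\log\frac{\psi'(o(u,t))}{\psi'(f(t))}=\frac{\lambda^2\beta^2(u-t)^2}{2f(u)^2}-\lambda z\big(f(t)-o(u,t)\big)\le\frac{\lambda^2}2(u-t)^2+C|u-t|.$$

Put $y=\rho-t$. Since $\lambda^2<n$, the region $|y|>t^{1/4}$ contributes less than any power of $1/t$. On the remaining region the displayed logarithm is $O((1+y^2)/t^2)$. Up to errors of the same order,

$$\frac{f''(u)}{f''(t)}=1-\frac{3(u-t)}t,\qquad\Big(\frac\rho t\Big)^{d-1}=1+\frac{(d-1)y}t,\qquad nt(\rho-s_1)=1-\frac yt .$$

The normalized integrand in $y$ is therefore

$$e^{-ny^2/2}\Big[\frac y{nt}+\frac{(d-5)y^2}{nt^2}-\frac1{2n^2t^2}+O\Big(\frac{(1+|y|)^3}{t^3}\Big)\Big].$$

Its integral is $\sqrt{2\pi/n}\,(d-\tfrac{11}2)/(nt)^2+O(t^{-3})$. For $d\ge6$ there is thus an $R>0$ with $J_{s_1}(t)>0$ for all $t\ge R$.

*Step 2 (truncation).* Put $s=\max\{s_1,\min(\rho,R)\}$.

- If $t\ge R$, then wherever $s\ne s_1$ we have $s_1<s\le R\le t$. Hence $J_s(t)\ge J_{s_1}(t)>0$.
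- If $t<R$, then $s=\rho$ for $\rho\le R$, and $t<s<\rho$ for $\rho>R$. Hence $J_s(t)>0$.

**Admissibility for $d\le5$.** Now $\psi(o)=\Phi(o/\sqrt2)$. Use the prior density $e^{|\theta|^2/4}\pi(\theta)$, where $\pi$ is a radial smoothed prior with $L=1$.

*Step 1 (finite Bayes risk).* The plug-in score satisfies

$$e^{|\theta|^2/4}(1-\mathrm{AUC})\le e^{|x-\theta|^2/4}.$$

For $o\ge0$ this follows from $1-\psi(o)\le e^{-o^2/4}$ and (11). For $o<0$ we have $t<0$, so $|\theta|\le|x-\theta|$. The Bayes risk of the plug-in score under the loss $1-\mathrm{AUC}$ is therefore finite. So is that of any dominating rule, and Fubini's theorem applies to their difference.

*Step 2 (one dimension).* Fix $x$ and a unit vector $(u_0,u')$. Replacing $u_0$ by $|u_0|$ does not lower the AUC.

Rotating $u'$ from a direction $\omega'$ to $\omega$ does not lower the posterior AUC. To see this, symmetrize over the reflection exchanging $\omega$ and $\omega'$. The change becomes the integral of a nonnegative weight times

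$$\big(e^{n\rho\langle\omega,\theta\rangle}-e^{n\rho\langle\omega',\theta\rangle}\big)\big(\psi(\beta u_0+|u'|\langle\omega,\theta\rangle)-\psi(\beta u_0+|u'|\langle\omega',\theta\rangle)\big),$$

which is nonnegative. Only the scores $(\beta,s\omega)$ with $s\in[0,\infty]$ remain.

*Step 3 (posterior gain).* Put

$$\bar\pi(t)=\int_{\omega^\perp}\pi(t\omega+y)\,e^{-(n/2-1/4)|y|^2}dy,$$

so that $|\bar\pi'|\le\bar\pi$. Up to a fixed constant, the unnormalized posterior AUC is

$$\Lambda(s)=\int e^{t^2/4-n(t-\rho)^2/2}\,\bar\pi(t)\,T(s,t)\,dt .$$

Let $\alpha=\beta^2/(2f(s)^2)\le1/2$ and $E_s(t)=\exp\{-\frac n2(t-\rho)^2+\frac\alpha2(t-s)^2\}$. By (11) and integration by parts,

$$\Lambda'(s)=Cf''(s)\int\bar\pi(t)(t-s)E_s(t)\,dt=\frac{Cf''(s)}{n-\alpha}\int\big[\bar\pi'(t)-n(s-\rho)\bar\pi(t)\big]E_s(t)\,dt .$$

So $\Lambda$ attains its maximum in $|s-\rho|\le1$. On that range,

$$E_s(t)\le Ce^{-(t-\rho)^2/8},\qquad\int\bar\pi E_s\ge c\,\bar\pi(\rho),\qquad f''(s)\le C(1+\rho)^{-3}.$$

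With $S=\int|\bar\pi'(t)|e^{-(t-\rho)^2/8}dt$, it follows that

$$\operatorname{sign}(s-\rho)\,\Lambda'(s)\le C(1+\rho)^{-3}\big(S-c\bar\pi(\rho)|s-\rho|\big)_+ .$$

Integrate in $s$. Then apply Cauchy–Schwarz in $t$ and in $y$, using $\int\bar\pi(t)e^{-(t-\rho)^2/8}dt\le C\bar\pi(\rho)$. This gives

$$\sup_s\Lambda(s)-\Lambda(\rho)\le\frac{C\,S^2}{(1+\rho)^3\,\bar\pi(\rho)}\le\frac C{(1+\rho)^3}\int\frac{|\nabla\pi(\theta)|^2}{\pi(\theta)}e^{-|\theta-x|^2/8}\,d\theta .$$

*Step 4 (conclusion).* Integrate over $x$ and use (5). The integrated gain of any dominating rule is at most the right side of (8). For $d\le5$ this is arbitrarily small, while the priors stay above a fixed positive function. No rule dominates. □

### B.7 Proof of Theorem 4.1 (Exact Exponent)

As in B.5, an action is a vector $u$ in the unit ball of $\mathbb R^{1+d}$ and pays $\langle u,(\beta,\theta)\rangle$. Put

$$y=(\beta,x),\qquad\ell=|y|,\qquad U=y/\ell,\qquad e=(\beta,\mu)/\sqrt B,\qquad\zeta=\langle U,e\rangle .$$

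The plug-in action is $U$. At $\theta=\mu$ we have $\ell^2/d\to1+\bar B$ and $\zeta\to\zeta_0=\sqrt{\bar B/(1+\bar B)}$ in probability. The plug-in regret at $\mu$ is therefore $\sqrt B\,(1-\zeta_0+o(1))$.

**Step 1 (lower bound in (a)).** Use the prior $N(0,\bar BI)$, whose marginal is $m=N(0,(1+\bar B)I)$. Since $|\delta|\le1$, the harm is at least

$$\frac{\bar B}{1+\bar B}\,\mathbb E_m\big[|X|(1-\langle\delta,U\rangle)\big]\ge c\,\mathbb E_m\big[|X|\,|\delta-U|^2\big].$$

Removing a fixed fraction of the regret at $\mu$ forces $\mathbb E_\mu|\delta-U|^2\ge c$.

There is an event of $\mathbb P_\mu$-probability tending to one on which $|X|^2=(1+\bar B)d+o(d)$ and $|X-\mu|^2=d+o(d)$. On this event $|X|\ge1$, and

$$m(X)/\phi(X-\mu)=(1+\bar B)^{-d/2}e^{o(d)} .$$

Since $|\delta-U|$ is bounded, changing measure on this event proves the lower bound.

**Step 2 (turning toward the source).** Consider the action

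$$u=(U+\eta e)/N,\qquad N=|U+\eta e|,$$

where $\eta=\eta(\zeta,\ell)\ge0$ vanishes for $\zeta\le0$. Then $N\ge1$, and $E=N-1-\eta\zeta$ satisfies

$$0\le E\le\min\{\eta(1-\zeta),\ \eta^2/2\}.$$

The first term of (3) is $\ell E/N$.

The Jacobians of $U$ and $u$ with respect to $y$ are

$$\frac{I-UU^\top}{\ell}\qquad\text{and}\qquad\frac{I-uu^\top}N\Big[\frac{I-UU^\top}{\ell}+e\,\nabla\eta^\top\Big].$$

The divergence in (3) is the trace of their difference over the last $d$ coordinates. This partial trace of $I-UU^\top$ is at least $d-1$. Moreover,

$$|(I-UU^\top)u|\le\eta,\qquad|(I-uu^\top)e|\le\sqrt{1-\zeta^2},\qquad\ell|\nabla\eta|\le\sqrt{1-\zeta^2}\,|\partial_\zeta\eta|+\ell|\partial_\ell\eta| .$$

Substituting these bounds and $N-1=E+\eta\zeta$ yields

$$\ell N\Delta\le(\ell^2-d+1)E-(d-1)\zeta\eta+\eta+(1-\zeta^2)|\partial_\zeta\eta|+\ell|\partial_\ell\eta|. \tag{12}$$

**Step 3 (the profile).** We have $\bar B(1-\zeta_0)=\zeta_0^2/(1+\zeta_0)<\zeta_0/2$. Put $\zeta_1=\zeta_0-\varepsilon$ and $\zeta_2=\zeta_0-2\varepsilon$. Choose $\varepsilon>0$ so small that $\zeta_2>\varepsilon$ and

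$$(\bar B+3\varepsilon)(1-\zeta)\le\zeta/2\quad\text{for all }\zeta\in[\zeta_2,1] .$$

Take $\eta=\chi(\ell)W(\zeta)$, where

$$\chi(\ell)=\min\Big\{1,\ \big((1+\bar B+\varepsilon)d/\ell^2\big)^{\sqrt d}\Big\}.$$

The function $W$ is continuous and is defined by four pieces:

- $W=d$ on $[\zeta_1,1]$;
- $W$ is proportional to $(1-\zeta^2)^{-d/6}$ on $[\zeta_2,\zeta_1]$;
- $W$ is proportional to $(1-\zeta^2)^{-(1-\varepsilon)d/2}$ on $[\varepsilon,\zeta_2]$;
- $W(\zeta)=W(\varepsilon)\zeta_+/\varepsilon$ for $\zeta\le\varepsilon$.

For fixed $d$, the rule is bounded and has gradient $O(1/\ell)$, so (3) applies. At $\theta=\mu$ we have $\eta=d$ with probability tending to one. Hence $|u-e|\to0$ in probability, and the regret at $\mu$ is $o(\sqrt B)$.

**Step 4 (the sign of $\Delta$).** Let $d$ be large. Everywhere, $\ell|\partial_\ell\eta|\le2\sqrt d\,\eta$.

If $\ell^2\le(1+\bar B+2\varepsilon)d$ and $\zeta\ge\zeta_2$, the first term of (12) is at most $d\zeta\eta/2$. Elsewhere $\ell^2\eta\to0$ uniformly, so that term is at most $\ell^2\eta^2/2\le\eta$.

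The ratio $(1-\zeta^2)W'/W$ is at most $d\zeta/3$ on $[\zeta_2,1]$, and it equals $(1-\varepsilon)d\zeta$ on $[\varepsilon,\zeta_2]$. So (12) gives $\Delta\le0$ for $\zeta\ge\varepsilon$. Bounding (12) directly for $\zeta<\varepsilon$, we obtain almost everywhere

$$\Delta\le C_\varepsilon\sqrt d\;W(\varepsilon)\,\frac{\chi(\ell)}\ell,\qquad W(\varepsilon)\le d\Big(\frac{1-\zeta_2^2}{1-\varepsilon^2}\Big)^{(1-\varepsilon)d/2}. \tag{13}$$

**Step 5 (upper bound in (a)).** For $d\ge3$ and every $\theta$, $\mathbb E_\theta|X|^{-1}\le1$. By (3) and (13), the harm is at most $C_\varepsilon\sqrt d\,W(\varepsilon)$. Since $1-\zeta_0^2=1/(1+\bar B)$, letting $\varepsilon\to0$ slowly gives the stated exponent.

**Step 6 (proof of (b)).** Fix $\varepsilon$. We have $\chi(\ell)\le Cd^2\ell^{-4}$, so (13) gives $\Delta\le e^{-cd}\ell^{-5}$ for large $d$.

Use this rule with probability $1-1/d$, and the rule (2) with $\gamma=1/2$ otherwise. Since $\ell=f(\rho)$ and $\Delta$ is affine in the rule, (10) shows that the mixture satisfies

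$$\Delta\le\Big(e^{-cd}-\frac1{4d}\Big)\ell^{-5}<0$$

for large $d$. By (3), its gain is strictly positive at every $\theta$. Its regret at $\mu$ is still $o(\sqrt B)$. □
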